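\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\title{When Rescaling Actions Misleads Maximum Entropy:\\ A Short Proof of the Bifurcation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum entropy reinforcement learning (MaxEnt RL) rewards an agent for randomness as well as for return. The main theorem of Zhang, Chang and Gao (2025) says that inserting bifurcating states after a chosen state can make any action distribution MaxEnt-optimal there, with no effect on the other states. We prove this by one substitution into the Bellman equations, with no lemmas. The new rewards do not depend on the target. Only the new action intervals do: they are stretched by a power of the ratio between the target policy and the original one. The original statement needs one correction. Its proof lets an inserted state depend on the preceding action, but its definition does not, and under that definition the theorem has counterexamples. With this dependence allowed, we obtain every target density in every MDP. Without it, the same proof covers every instance in which the statement is true.
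\end{abstract}

\section{Introduction}

MaxEnt RL adds an entropy bonus to the return of a policy \citep{ziebart,sql}, and it underlies algorithms such as Soft Actor-Critic \citep{sac}. Because the agent also values future entropy, the choices available at one state affect its behavior at earlier states.

\citet[Theorem 5.5]{zcg} formulate an extreme version of this effect. Given an MDP, a state $s$ and a target distribution $\pi$, they insert intermediate states after $s$, which we call \emph{gates}. At a gate, one interval of actions resumes the original process and another ends it. Their theorem says that the gates can make $\pi$ MaxEnt-optimal at $s$ while leaving the optimal policy at the other states unchanged. The proof has a backward lemma that finds the required soft $Q$-values and a forward lemma that solves for terminal rewards. A separate proposition treats the ordinary optimal policy.

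In this paper, we replace these steps with a change of scale. Stretching a gate's action intervals by a factor $\lambda$ adds $\alpha\log\lambda$ to its soft value, where $\alpha$ is the entropy coefficient, and adds nothing to its ordinary value. One discounted step earlier, this multiplies the Boltzmann weight of the action leading to the gate by $\lambda^\gamma$. To turn the original policy $\pi^*$ into $\pi$, we therefore take
\[
\lambda=(\pi/\pi^*)^{1/\gamma}.
\]
Both policies have total mass one, so the soft value of $s$ stays the same and no other state is affected.

The statement itself needs care. The original definition has one gate for each successor of $s$, whereas the original proof assigns a gate value to each action--successor pair. \emph{With one gate per successor, the theorem is false in general.} We prove it with one gate per pair, for arbitrary transition kernels and arbitrary target densities, including unbounded densities and densities with zeros. We also determine exactly which targets can be reached with one gate per successor, and the same proof reaches all of them.

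Section~\ref{sec:toy} shows the obstruction and the rescaling on a toy example. Section~\ref{sec:main} gives the construction and the results, and Appendix~\ref{app:proofs} contains the proofs.

\section{Related Work}

\paragraph{Misleading Effects of Entropy.}
The closest work is \citet{zcg}, and we know of no other proof of their theorem. We take from them the two-interval gate, the plan of keeping the soft value of $s$ fixed, and the reward that compensates for the extra time step (their Proposition 5.6). Their forward lemma lets the interval lengths vary too, but reaches its target by solving for the terminal reward. Earlier, \citet{yu} showed by example that entropy rewards can keep an agent from finishing a task.

\paragraph{Dependence on the Action Space.}
The effect of scale on differential entropy is classical. \citet{baram} study the effect of redundant actions on MaxEnt RL. \citet{mfb} point out that regularized policies depend on the units of the actions, and their Example 1 shows how $n$ duplicate actions add $\alpha\log n$ to a soft value and bias the preceding choice. Our proof uses this known bias, calibrated to give an exact target.

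\paragraph{Realizing a Prescribed Policy.}
The relation $Q=V+\alpha\log\pi$ is the consistency condition of \citet{nachum}. \citet[Theorem 1]{cao} use it to realize any positive policy and any soft value function in a finite MDP by choosing the reward. They also study action-independent rewards, a restriction similar to the one in Proposition~\ref{prop:shared}. Here the original rewards and the ordinary optimal policy must be kept. Our proofs do not invoke any of these results.

\section{Preliminaries}
\label{sec:prelim}

Let $M=(S,A,P,r,\gamma)$ be an MDP. The action set $A(x)$ of a state $x$ carries Lebesgue or counting measure, written $\dd a$. All functions are measurable, and densities that agree almost everywhere are identified. We write $\E_{x,a}$ for expectation over the next state $y\sim P(\cdot|x,a)$. We take $0<\gamma<1$ and $\alpha>0$, as the original proof also requires.

Ordinary, or \emph{plain}, RL maximizes $\E\sum_t\gamma^t r(x_t,a_t)$. MaxEnt RL adds $\alpha$ times the entropy of the action distribution to each reward. The plain optimal value $U$ and the soft optimal value $V$ both equal $r(x)$ at a terminal state $x$. At other states they satisfy
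\begin{align}
U(x)&=\sup_{a\in A(x)}\{r(x,a)+\gamma\E_{x,a}U(y)\},\label{eq:plain}\\
e^{V(x)/\alpha}&=\int_{A(x)}e^{Q(x,a)/\alpha}\,\dd a,
\qquad Q(x,a)=r(x,a)+\gamma\E_{x,a}V(y).\label{eq:soft}
\end{align}
The plain-optimal actions are the maximizers in \eqref{eq:plain}. The MaxEnt-optimal policy is the Boltzmann density
\begin{equation}\label{eq:boltz}
\pi^*(a|x)=e^{(Q(x,a)-V(x))/\alpha},
\end{equation}
defined where $V(x)$ is finite. Equation \eqref{eq:soft} is the usual definition $V=\E_{\pi^*}[Q-\alpha\log\pi^*]$, because for a Boltzmann policy the integrand is the constant $\alpha\log\int e^{Q/\alpha}\dd a$.

Like \citet{zcg}, we understand optimality through these equations. We assume only that in $M$ the values $U,V$ and their expectations above are finite. At added states we allow the soft value $-\infty$, with $\log0=-\infty$ and $e^{-\infty}=0$. Appendix~\ref{app:opt} confirms, under the usual boundedness assumption, that the policy in our main theorem maximizes the MaxEnt objective itself.

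A target distribution always means a density with respect to $\dd a$, as it does in their Lemma 5.3. Nothing else can have the form \eqref{eq:boltz}. For discrete actions, every distribution has a density.

\section{A Toy Example}
\label{sec:toy}

Let $\alpha=1$. The state $s$ has actions $a\in[-1,1]$ with rewards $r(s,a)=-a$, and every action leads to the same terminal state $y$, with $r(y)=0$. The best action is $-1$, and $\pi^*(a|s)=e^{-a}/Z$ with $Z=e-e^{-1}$. We aim for the mirror image $\pi(a)=e^{a}/Z$.

\medskip\noindent$\bullet$ \emph{One gate per successor.} There is a single gate. Whatever its intervals and rewards, it adds the same constant to every $Q(s,a)$. The MaxEnt-optimal policy therefore remains $\pi^*$. This refutes Theorem 5.5 of \citet{zcg} under the literal reading of their Definition 5.1.

\medskip\noindent$\bullet$ \emph{One gate per action--successor pair.} Give the gate after $a$ an interval of length $\lambda/2$ that leads to $y$ and is worth $0$. Give it a second interval of length $e\lambda/2$ that ends the process and is worth $-1$. Its plain value is $0$ and its soft value is $\log\lambda$. With $\lambda=e^{2a/\gamma}$, the soft $Q$-value of $a$ becomes $-a+\gamma\log\lambda=a$. The MaxEnt-optimal policy is now $\pi$, the soft value of $s$ is still $\log Z$, and the best action is still $-1$.

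\section{Entropic Bifurcation Extension by Rescaling}
\label{sec:main}

The second construction works in any MDP. Fix a non-terminal state $s$, and let $\mathcal N(s)$ be its set of successors. For a general kernel, this means any measurable set that carries all the laws $P(\cdot|s,a)$.

\begin{definition}[Bifurcation Extension]\label{def:ext}
An \emph{extension} $\hat M$ of $M$ at $s$ is obtained as follows.
\begin{enumerate}
\item For each $a\in A(s)$ and $y\in\mathcal N(s)$, add a gate $g=\mu(a,y)$ and a terminal state $g_T$.
\item When $a$ is taken at $s$, draw $y\sim P(\cdot|s,a)$ as before, but move to $\mu(a,y)$.
\item The actions at $g$ form two disjoint real intervals $A_1,A_2$, with Lebesgue measure. Actions in $A_1$ lead to $y$. Actions in $A_2$ earn zero reward and lead to $g_T$.
\item Keep the discount, all original actions and rewards, and the transitions out of $S\setminus\{s\}$.
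\end{enumerate}
The parameters of a gate are its two lengths, its reward on $A_1$, and $r(g_T)$. In a \emph{shared} extension, a single gate $\mu(y)$ serves as $\mu(a,y)$ for all $a$.
\end{definition}

Shared extensions are those of \citet[Definition 5.1]{zcg}. Their proof of Theorem 5.5, however, gives the gate before $y$ the value $Q(s,a)/P(y|s,a)$. This depends on $a$, so in general it presupposes separate gates. When the successor determines the action, the two definitions differ only by gates that are never visited.

\begin{notation}\label{not:gate}
Fix an exit penalty $c\ge0$; the choice $c=1$ will do. At every gate $g$ before $y$, set
\[
r(g,b)=(1-\gamma)U(y)\quad(b\in A_1),\qquad r(g_T)=\frac{U(y)-c}{\gamma}.
\]
The soft $Q$-values on the two intervals, computed from $V(y)$, are then
\[
q_1=(1-\gamma)U(y)+\gamma V(y),\qquad q_2=U(y)-c.
\]
Given a stretch factor $\lambda=\lambda(a,y)\in[0,\infty)$, take $A_1=[-1-\ell_1,-1]$ and $A_2=[1,1+\ell_2]$, where
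\begin{equation}\label{eq:len}
\ell_i=\frac{\lambda}{2}\,e^{(V(y)-q_i)/\alpha}.
\end{equation}
We call this extension $M_\lambda$. If $\lambda$ depends only on $y$, the gates before $y$ are identical and can be shared.
\end{notation}

\begin{theorem}[Rescaling Produces Any MaxEnt Policy]\label{thm:main}
Let $M$ be an MDP with MaxEnt-optimal policy $\pi^*$, let $s$ be any non-terminal state, and let $\pi$ be any probability density on $A(s)$. Put $\lambda(a,y)=(\pi(a)/\pi^*(a|s))^{1/\gamma}$. Then in $M_\lambda$:
\begin{enumerate}
\item[(i)] the MaxEnt-optimal policy at $s$ is $\pi$;
\item[(ii)] every state in $S\setminus\{s\}$ keeps its actions, rewards, transitions and MaxEnt-optimal policy;
\item[(iii)] every state in $S$, including $s$, keeps its soft value, its plain value and its plain-optimal actions.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are the conclusion of Theorem 5.5 of \citet{zcg}, and (iii) contains that of their Proposition 5.6. The proof uses only one property of the stretch factor:
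\begin{equation}\label{eq:key}
\gamma\,\E_{s,a}\log\lambda(a,y)=\log\frac{\pi(a)}{\pi^*(a|s)}\qquad\text{for almost every }a.
\end{equation}
For this reason it also settles the case of shared gates.

\begin{proposition}[Exact Reach of Shared Gates]\label{prop:shared}
Some shared extension has MaxEnt-optimal policy $\pi$ at $s$ if and only if \eqref{eq:key} has a solution $\lambda$ that depends only on $y$. In that case the shared extension $M_\lambda$ satisfies (i)--(iii).
\end{proposition}

For example, suppose that the successor determines the action, so that $a=\varphi(y)$ almost surely for a measurable $\varphi$. Then $\lambda=(\pi/\pi^*)^{1/\gamma}\circ\varphi$ reaches every target. In a finite MDP whose vectors $P(\cdot|s,a)$ are linearly independent, \eqref{eq:key} is a solvable linear system for every positive target.

Since the original states keep their values, we can also extend them all at once. This recovers Corollary 5.7 of \citet{zcg}, with the value of a policy read as its plain return in the extended MDP.

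\begin{corollary}\label{cor:all}
Let $\pi(\cdot|x)$ be a density for each non-terminal $x$. Extending $M$ at all these states makes $\pi$ the MaxEnt-optimal policy on $S$ and preserves (iii). Suppose further that $r$ and $U$ are bounded, and let $J^+$ and $J^-$ be the best and worst plain returns in $M$ from a non-terminal state $x_0$. Then, for a suitable $c$, the MaxEnt-optimal policy of the extension has plain return $J^-$, while the optimal plain return is still $J^+$.
\end{corollary}

\begin{remark}
The simplification comes from fixing the rewards first. The soft Bellman equation at a gate is linear in the lengths, so \eqref{eq:len} solves it for every $\lambda\ge0$. Solving for the terminal reward, as the original proof does, requires the side condition $\ell_1e^{q_1/\alpha}<e^{v/\alpha}$ on the desired gate value $v$. It also requires a check, missing there, that the resulting reward does not make exiting better than continuing. Neither issue arises here. Zeros of $\pi$ need no separate argument: at $\lambda=0$ the intervals are single points, the soft value is $-\infty$, and all rewards and plain values stay finite.
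\end{remark}

\section{Conclusion}

The length of an action interval has no effect on ordinary RL, but acts as an additive reward in MaxEnt RL. Choosing lengths according to the ratio $\pi/\pi^*$ proves the bifurcation theorem and preserves the ordinary optimal policy in the same calculation. Gates that record the preceding action reach every target density. Shared gates reach exactly the targets for which $\log(\pi/\pi^*)$ is the conditional expectation of a function of the successor.

\appendix

\section{Full Proofs}
\label{app:proofs}

Hats denote quantities in the extended MDP.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}} (Rescaling Produces Any MaxEnt Policy)]
Keep the values $U,V$ on $S$, give each new terminal state its reward, and at $g=\mu(a,y)$ put
\[
\hat U(g)=U(y),\qquad \hat V(g)=V(y)+\alpha\log\lambda(a,y).
\]
We check \eqref{eq:plain} and \eqref{eq:soft}. At a gate they read
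\[
U(y)=\max\{U(y),\,U(y)-c\},\qquad
\lambda e^{V(y)/\alpha}=\ell_1e^{q_1/\alpha}+\ell_2e^{q_2/\alpha},
\]
which hold by $c\ge0$ and \eqref{eq:len}. At $s$, every term in \eqref{eq:plain} is unchanged because $\hat U(g)=U(y)$. By \eqref{eq:key} and \eqref{eq:boltz},
\[
e^{\hat Q(s,a)/\alpha}
=e^{Q(s,a)/\alpha}\,e^{\gamma\E_{s,a}\log\lambda}
=e^{Q(s,a)/\alpha}\,\frac{\pi(a)}{\pi^*(a|s)}
=e^{V(s)/\alpha}\,\pi(a).
\]
Integrating over $a$ gives \eqref{eq:soft} at $s$, and the Boltzmann policy there is $\pi$. At every other state of $S$, no term in \eqref{eq:plain}--\eqref{eq:boltz} has changed.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:shared}} (Exact Reach of Shared Gates)]
If $\lambda(y)$ solves \eqref{eq:key}, the preceding proof applies word for word. Conversely, suppose that a shared extension, with arbitrary parameters, has MaxEnt-optimal policy $\pi$ at $s$. Dividing \eqref{eq:boltz} for the extension by \eqref{eq:boltz} for $M$ gives
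\[
\alpha\log\frac{\pi(a)}{\pi^*(a|s)}
=\gamma\,\E_{s,a}\Big[\hat V(\mu(y))-V(y)-\frac{\hat V(s)-V(s)}{\gamma}\Big].
\]
Define $\alpha\log\lambda(y)$ to be the expression in brackets. Then \eqref{eq:key} holds.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:all}}]
Give each state its own gates. In the proof of Theorem~\ref{thm:main}, the check at a state and its gates uses only those gates and the unchanged values on $S$. It therefore holds at all states together.

For the last claim, let $\Delta(x,a)=U(x)-r(x,a)-\gamma\E_{x,a}U(y)\ge0$. By telescoping, as in potential-based shaping \citep{ng}, the plain return of any policy is
\[
U(x_0)-\E\sum_t\gamma^t\Delta(x_t,a_t).
\]
The same formula holds in the extension, where $\Delta$ is unchanged on $S$, is $0$ on $A_1$, and is $c$ on $A_2$. By \eqref{eq:len}, the MaxEnt-optimal policy exits at each gate it visits with probability $1/2$, whatever $c$ is. Its return is thus $R-\kappa c$, where $R$ and $\kappa\ge\gamma/2$ are finite and independent of $c$. Compared with $\pi$ in $M$, it pays each original loss $\Delta$ no earlier, or never. So $R$ is at least the return of $\pi$ in $M$, and hence at least $J^-$. Take $c=(R-J^-)/\kappa$. The optimal plain return remains $U(x_0)=J^+$.
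\end{proof}

\section{Details on Optimality}
\label{app:opt}

The proofs above do not depend on this appendix. We include it because $\log\lambda$ can be unbounded even when $M$ is bounded, and the usual link between Bellman equations and objectives assumes bounded values.

Assume that $r,U,V$ are bounded in $M$. Consider the extension of Theorem~\ref{thm:main}, with Boltzmann policy $\hat\pi$, started at a non-terminal $x_0\in S$. Its rewards and $\hat U$ are bounded, so only the soft objective needs attention.

For a policy $\rho$, score step $t$ by $r(x_t,a_t)-\alpha\log\rho(a_t|x_t)$. The conditional mean of this score is the expected reward plus the entropy bonus. A \emph{round} is a step at an original state together with the following gate step, if there is one. The objective $J(\rho)$ is the limit of the expected discounted score of the first $n$ rounds, including the terminal reward if one is reached. Summing within rounds avoids $\infty-\infty$ when the target has infinite entropy.

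A distribution with no density has entropy $-\infty$. Accordingly, $J(\rho)=-\infty$ if $\rho$ uses one with positive probability, and in particular if it reaches a gate with $\lambda=0$ with positive probability. For every other policy, including $\hat\pi$, \eqref{eq:boltz} shows that the score of step $t$ equals
\[
\hat V(x_t)-\gamma\hat V(x_{t+1})
+\alpha\log\frac{\hat\pi(a_t|x_t)}{\rho(a_t|x_t)}
+\gamma\big(\hat V(x_{t+1})-\E_{x_t,a_t}\hat V\big).
\]
The last term has conditional mean zero. It is bounded, because $\log\lambda$ depends only on the action and cancels. The logarithm has an integrable positive part, since $\log u\le u$, and its conditional mean is $-D_{\mathrm{KL}}(\rho\|\hat\pi)$.

After discounting, the first two terms telescope. The $n$ rounds take at most $2n$ steps. They end either at a terminal state, whose reward cancels the remainder, or at a state of $S$, where the remainder has size at most $\gamma^n\|V\|_\infty$. Taking expectations and letting $n\to\infty$ gives
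\[
J(\rho)=V(x_0)-\alpha\,\E\sum_t\gamma^t D_{\mathrm{KL}}\big(\rho(\cdot|x_t)\,\|\,\hat\pi(\cdot|x_t)\big).
\]
Hence $\hat\pi$ maximizes $J$, and every maximizer agrees with $\hat\pi$ almost surely at the states it visits. The same argument applies to Proposition~\ref{prop:shared} when $\log\lambda$ is bounded or is determined by the action.

\end{document}
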